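# A square-root law for credible sets and community sizes in a stochastic block model with two communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine by how much credible sets for the class assignment in a two-community stochastic block model have to be enlarged to become confidence sets, when the class sizes are unknown. Let $\kappa$ be the order of the number of vertices that an optimal estimator misclassifies. The known conversion requires a radius of order at least $\kappa$. For hierarchical priors, and credible sets that do not depend on the numbering of the vertices, we show that the critical radius is $\sqrt\kappa$. All such sets of level $1-\gamma$, enlarged by $r$, have coverage tending to one if $\gamma\sqrt\kappa/(r+1)\to0$, and some have coverage tending to zero if this ratio diverges. This is proved at all credible levels for sparse graphs with a large enough, possibly constant, signal. At levels tending to one it is proved for unequal communities at any density and any non-vanishing signal. The main tool is a Bernstein inequality that compares the true assignment with a posterior draw. We also show that $\sqrt\kappa$ is the threshold for testing between two community sizes, that posterior odds attain it, and that determining the size exactly is as hard as recovering every label.

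## 1. Credible sets for communities in random graphs

The stochastic block model (Holland, Laskey and Leinhardt, 1983) describes a random graph whose vertices are divided into unobserved classes, and in which the probability of an edge is determined by the classes of its endpoints. We consider two classes, with edge probability $p$ within and $q$ between classes.

Point estimation in this model is well understood. The threshold for exact recovery was found by Abbe, Bandeira and Hall (2016) and Mossel, Neeman and Sly (2016) for equal classes, and by Abbe and Sandon (2015) for unequal classes. Below this threshold every estimator makes mistakes. The least possible number of mistakes, whose order we denote by $\kappa$, is studied by Zhang and Zhou (2016), Gao et al. (2017) and Zhou and Li (2018).

Much less is known about confidence statements. In high dimensions credible sets need not be confidence sets (Freedman, 1999), and the usual remedy is to inflate them (Szabó, van der Vaart and van Zanten, 2015; Kleijn, 2021). For block models this programme is carried out by Kleijn and van Waaij (2018, 2021) and van Waaij and Kleijn (2021). They show that if the posterior concentrates within Hamming distance $r$ of the truth, then the $r$-enlargement of any credible set is a confidence set. This requires $r$ of order at least $\kappa$, so the enlargement is as large as the uncertainty it is meant to describe. Without enlargement or exact recovery, their guarantee asks for a credible level exponentially close to one (Kleijn and van Waaij, 2018, proposition 4.3).

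Van Waaij and Kleijn (2021) also test between class sizes with posterior odds, under conditions that give exact recovery. Shen and Lu (2020) test hypotheses about the communities in graphs whose degrees grow as a power of $n$. Kleijn and van Waaij (2021, section 4) ask whether the class size can be selected without solving the estimation problem, and report that they found no straightforward way to do so.

In this paper we show that the questions of enlargement and of class size have the same answer, $\sqrt\kappa$. For credible sets of level $1-\gamma$ that treat the vertices symmetrically, enlargement by $r$ gives asymptotic coverage one when
$$\frac{\gamma\sqrt\kappa}{r+1}\to0,\tag{1}$$
and may give coverage zero when the ratio diverges (theorem 5.2). With bounded degrees, the radius drops from order $n$ to just above $\sqrt n$, and no enlargement is needed if $\gamma=o(n^{-1/2})$. The prior has to learn the class sizes: for unequal classes the uniform prior on assignments does need a radius of order $\kappa$ (proposition 5.4). The threshold for distinguishing two class sizes is a difference of order $\sqrt\kappa$ (theorem 6.1), and exact selection of the size is equivalent to exact recovery (corollary 6.2).

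If the class sizes were known, the classical invariance argument would make symmetric credible sets confidence sets of the same level. We handle unknown sizes with a coupling that changes a few labels and leaves the graph unchanged. It is related in spirit to results for independent observations by Feldman, McMillan and Talwar (2021) and Han and Niles-Weed (2024).

The second ingredient is a Bernstein inequality (theorem 4.1), which plays the role of the blowing-up lemma for product measures (Ahlswede, Gács and Körner, 1976; Marton, 1986). Its proof exchanges clusters of disagreement between two configurations, a device from statistical mechanics (van den Berg, 1993; Houdayer, 2001). Here one configuration is the truth and the other is a posterior draw.

Section 2 introduces the model and the coupling, and section 3 the priors. The Bernstein inequality is stated in section 4. Sections 5 and 6 treat confidence sets and tests. All proofs are in the appendix.

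## 2. The two-community model

A class assignment is a vector $\theta\in\{0,1\}^n$. Under $P_\theta$ the edges $X_{ij}$, $i<j$, of the graph $X$ are independent. They are present with probability $p$ if $\theta_i=\theta_j$ and with probability $q$ otherwise. Throughout, $p,q\in(0,1/2]$, and all parameters may depend on $n$. The likelihood is $L_\theta(x)$. The degree and the signal are measured by
$$d=n(p\vee q),\qquad s=n(\sqrt p-\sqrt q)^2\le d.$$

The parameter space $\Theta_n$ is obtained by identifying $\theta$ with $1-\theta$. It carries the metric $\delta(\theta,\eta)=|\theta-\eta|\wedge(n-|\theta-\eta|)$, where $|\theta-\eta|$ is the Hamming distance. We write $m(\theta)$ for the size of the smaller class and $\Theta_{n,m}=\{\theta:m(\theta)=m\}$. The average of $P_\theta$ over $\Theta_{n,m}$ is $\bar P_m$. Note that $|m(\theta)-m(\eta)|\le\delta(\theta,\eta)$.

**Definition 2.1.** For $0\le j<n$, let $\theta$ be a vector with $j$ ones and $\theta_i=0$, and let $\theta^i$ be $\theta$ with coordinate $i$ changed. The *oracle number of errors* is
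$$\kappa_j=\sum_x\min\{(n-j)L_\theta(x),\,(j+1)L_{\theta^i}(x)\}.$$
We write $\kappa=\kappa_m$, where $m$ is the true size of the smaller class.

Thus $\kappa_j/(n+1)$ is the Bayes error in classifying one vertex, with prior odds $(j+1):(n-j)$, when all other labels are given.

**Example 2.2.** If $d$ is bounded and $m$ is proportional to $n$, then $\kappa\asymp n$. If $np=a\log n$, $nq=b\log n$ and $m=\lfloor n/2\rfloor$, then $\kappa=n^{1-(\sqrt a-\sqrt b)^2/2+o(1)}$. Zhou and Li (2018) evaluate such Bayes errors up to constant factors.

We fix a constant $A\ge4$. The constants $c,C>0$ depend only on $A$, and $C_0$ is a sufficiently large constant depending only on $A$. Our positive results use one of two assumptions.

**Assumption 2.3** (strong signal). $A^{-1}\le p/q\le A$, $1\le m\le n/2$, and $s\ge C_0\log(2+dn/m)$.

**Assumption 2.4** (unequal communities). $A^{-1}\le p/q\le A$, $A^{-1}\le m/n\le\frac12-A^{-1}$, and $s\ge A^{-1}$.

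For fixed $p/q\ne1$ and fixed $m/n\in(0,1/2]$, assumption 2.3 holds as soon as $d$ exceeds a constant. It therefore covers large bounded degrees as well as logarithmic degrees on both sides of the threshold for exact recovery. Assumption 2.4 allows any density and an arbitrarily small constant signal. The next proposition needs neither.

**Proposition 2.5.** *Let $\theta$ be uniform on $\Theta_{n,m}$ and $X\sim P_\theta$.*

*(i) Let $\theta'$ be uniform on $\Theta_{n,j}$ and $X'\sim P_{\theta'}$. There is a coupling under which $X=X'$ and $\delta(\theta,\theta')\le|j-m|$, with probability at least $1-C|j-m|/\sqrt\kappa$.*

*(ii) For every estimator $\hat\theta$, randomized or not, and every $t\ge0$,*
$$P\big(\delta(\hat\theta,\theta)\le t\big)\le\frac{4(t+1)}\kappa+\frac1{\sqrt{2\kappa}}.$$

The proof is in appendix B. By (ii), errors of order $\kappa$ are unavoidable. Theorem 4.1 and lemma C.3 show that this order is attained under either assumption.

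## 3. Prior

We draw the size of the smaller class from a probability mass function $\pi_n$ on $\{0,\dots,\lfloor n/2\rfloor\}$, and then draw the assignment uniformly among those of that size. The prior is denoted by $\Pi$ and the posterior by $\Pi(\cdot\mid X)$.

**Definition 3.1.** The prior is *regular* if $\pi_n(j)\le A\pi_n(j')$ whenever $\frac12\le(j+1)/(j'+1)\le2$.

The following examples are those of van Waaij and Kleijn (2021).

**Example 3.2.** The uniform prior on the class size is regular.

**Example 3.3.** Let the labels be i.i.d. Bernoulli, with a success probability that has a beta$(\alpha,\beta)$ distribution. Then $\pi_n(j)\asymp n^{-1}((j+1)/n)^{(\alpha\wedge\beta)-1}$, so the prior is regular for a suitable $A$.

**Example 3.4.** The uniform prior on $\Theta_n$ is not regular, because $\pi_n(j)$ grows exponentially in $j$.

## 4. Posterior concentration of Lipschitz statistics

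### 4.1 A Bernstein inequality

Call $f(\eta,x)$ *invariant* if it does not change when the same permutation of the vertices is applied to $\eta$ and $x$. Call it *Lipschitz* if $|f(\eta,x)-f(\eta',x)|\le\delta(\eta,\eta')$ for all $\eta,\eta'$ and $x$. No regularity in $x$ is required.

**Theorem 4.1.** *Let the prior be regular, let assumption 2.3 hold, and let $\theta\in\Theta_{n,m}$. For every invariant Lipschitz $f$ and every $t>0$,*
$$P_\theta\Pi\big(\eta:|f(\eta,X)-f(\theta,X)|\ge t\,\big|\,X\big)\le C\exp\Big(-\frac{ct^2}{\kappa+t}\Big).\tag{2}$$
*Moreover,*
$$P_\theta\sum_\eta\delta(\theta,\eta)\,\Pi(\eta\mid X)\le C(\kappa+1/n).\tag{3}$$

A posterior draw is at distance of order $\kappa$ from the truth, but no given invariant Lipschitz statistic separates the two by more than order $\sqrt\kappa$. Examples of such statistics are the class size and the number of errors made by an estimator that treats the vertices symmetrically. The proof is in appendices C.1–C.4.

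**Corollary 4.2.** *If $t/\sqrt\kappa\to\infty$, then the left-hand side of (2) tends to zero.*

### 4.2 Unknown edge probabilities

Let $\Pi^*(\cdot\mid X)$ be the posterior for the assignment when $p$ and $q$ receive independent uniform priors on $(0,1)$. It does not use the true values of $p$, $q$ or $m$.

**Theorem 4.3.** *Assume the conditions of theorem 4.1 and $m\ge n/A$. There is an invariant statistic $Z$, bounded in $P_\theta$-probability, such that $\Pi(B\mid X)\le Z\,\Pi^*(B\mid X)$ for all $B\subseteq\Theta_n$. Conversely, if $B_n$ are possibly data-dependent sets with $\Pi(B_n\mid X)\to0$ in $P_\theta$-probability, then $\Pi^*(B_n\mid X)\to0$ in $P_\theta$-probability. In particular, corollary 4.2 holds for $\Pi^*$.*

The proof is in appendix C.5.

## 5. Uncertainty quantification

A credible set of level $1-\gamma$ is a map $x\mapsto D(x)\subseteq\Theta_n$ with $\Pi(D(x)\mid x)\ge1-\gamma$ for all $x$. It is *equivariant* if renumbering the vertices of $x$ renumbers $D(x)$ in the same way. Sets of highest posterior probability, with ties included, are an example. For an integer $r\ge0$, the $r$-enlargement is
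$$D^r(x)=\{\eta\in\Theta_n:\delta(\eta,D(x))\le r\}.$$

### 5.1 Confidence level of enlarged credible sets

**Corollary 5.1.** *Under the conditions of theorem 4.1, every equivariant credible set of level $1-\gamma$ satisfies*
$$P_\theta\big(\theta\in D^r(X)\big)\ge1-\frac C{1-\gamma}\exp\Big(-\frac{cr^2}{\kappa+r}\Big).$$

So a radius that is a large multiple of $1+\sqrt\kappa$ turns any fixed credible level into any desired confidence level.

This enlargement is negligible compared with the set itself. Fix $\gamma$ and let $\sqrt\kappa\ll r\ll\kappa$. Since $D^r$ covers $\theta$, proposition 2.5(ii), applied to any point of $D^r$, shows that $\operatorname{diam}(D^r)/r\to\infty$ in probability. Hence $\operatorname{diam}(D^r)/\operatorname{diam}(D)\to1$ in probability.

### 5.2 The trade-off between credible level and radius

Our main result is that (1) is the sharp condition.

**Theorem 5.2.** *Let the prior be regular, $\theta\in\Theta_{n,m}$ and $\limsup\gamma<1$. Put $\Lambda=\gamma\sqrt\kappa/(r+1)$.*

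*(i) Suppose that assumption 2.3 holds, or that assumption 2.4 holds and $\gamma\to0$. If $\Lambda\to0$, then every sequence of equivariant credible sets of level $1-\gamma$ satisfies $P_\theta(\theta\in D^r(X))\to1$.*

*(ii) If $\Lambda\to\infty$, then some sequence of equivariant credible sets of level $1-\gamma$ satisfies $P_\theta(\theta\in D^r(X))\to0$. This requires neither assumption.*

**Corollary 5.3.** *Under the conditions of theorem 4.3, part (i) holds for the credible sets of $\Pi^*$. So does part (ii), if $\gamma$ is bounded away from zero.*

The proofs are in appendix C.7. We do not know whether (i) holds for fixed $\gamma$ under assumption 2.4 alone. We make no claim of coverage for nearly equal or very small classes outside assumption 2.3.

### 5.3 Symmetry and the choice of prior

Equivariance cannot be dropped. If $\kappa\to\infty$ and $r=o(\kappa)$, then by proposition 2.5(ii) the complement of the ball of radius $r$ around $\theta$ has posterior mass tending to one. Its $r$-enlargement never contains $\theta$.

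Nor can a regular prior be replaced by the uniform prior, although the latter gives the best bounds in van Waaij and Kleijn (2021).

**Proposition 5.4.** *For the uniform prior on $\Theta_n$, and $\theta\in\Theta_{n,m}$ with $m/n\le\frac12-A^{-1}$,*
$$P_\theta\Pi\big(\eta:m(\eta)\le m+c\kappa\,\big|\,X\big)\le Ce^{-c\kappa}.$$

So for large $\kappa$ the symmetric set $\{m(\eta)>m+c\kappa\}$ carries almost all of this posterior, and its enlargement by $c\kappa$ misses the truth. The proof is in appendix C.8.

## 6. Testing community sizes with posterior odds

Consider
$$H_0:\theta\in\Theta_{n,m_0}\qquad\text{versus}\qquad H_1:\theta\in\Theta_{n,m_1}.$$
Put $\Delta=|m_1-m_0|\ge1$ and $\kappa=\kappa_{m_0}$. Let $O_n=\Pi(\Theta_{n,m_1}\mid X)/\Pi(\Theta_{n,m_0}\mid X)$ be the posterior odds for a prior with $\pi_n(m_0)\asymp\pi_n(m_1)$, such as that of example 3.2.

**Theorem 6.1.** *(i) Suppose that both sizes satisfy assumption 2.3, or both satisfy assumption 2.4. If $\Delta/\sqrt\kappa\to\infty$, then $O_n\to0$ in probability under $H_0$ and $O_n\to\infty$ in probability under $H_1$.*

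*(ii) Without either assumption, the two maximal error probabilities of any test add up to at least $1-C\Delta/\sqrt\kappa$. If $\kappa\to\infty$ and $\Delta=O(\sqrt\kappa)$, then $\bar P_{m_0}$ and $\bar P_{m_1}$ are mutually contiguous, so no test is consistent.*

The members of a community can therefore be counted far more accurately than they can be identified. That advantage disappears if the count has to be exact.

**Corollary 6.2.** *Suppose that $m$ and $m+1$ both satisfy assumption 2.3, or both satisfy assumption 2.4. The following are equivalent:*

- *(a) $\kappa_m\to0$;*
- *(b) the sizes $m$ and $m+1$ can be tested consistently;*
- *(c) a single estimator recovers $\theta$ exactly, with probability tending to one, under both sizes.*

The proofs are in appendix C.9.

## Appendix A. Definitions and conventions

In the proofs we work with vectors. The number of ones in $\theta$ is $|\theta|$, and $\theta^S$ is $\theta$ with the coordinates in $S$ changed. For $0\le j\le n$, let
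$$F_j(\theta,x)=1\{|\theta|=j\}\,L_\theta(x)\Big/\binom nj.$$
Its second marginal is $\bar P_j$. An invariant event has the same probability under $F_m$ as under each $P_\theta$ with $\theta\in\Theta_{n,m}$. This is our only use of invariance and equivariance.

We split the prior mass of each assignment equally between its two vectors. This gives $\pi(\eta)=\varpi(|\eta|)/\binom n{|\eta|}$ for a probability mass function $\varpi$. For a regular prior, $\varpi(j\pm1)\le2A\varpi(j)$, and $\varpi(j)\asymp\varpi(m)$ when $|j-m|\le m/2$. Also $\pi_n(j)\ge n^{-C}$ for all $j$. The prior predictive distribution is $P^\Pi=\sum_j\pi_n(j)\bar P_j$.

A posterior draw $\eta$ is represented by the vector nearest to the true vector $\theta$. Each vector with $|\theta-\eta|<n/2$ then has conditional probability $2\Pi(\eta\mid x)$.

Let $\operatorname{cut}_x(\eta)$ be the number of edges of $x$ between the classes of $\eta$. Put
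$$b=\frac{q(1-p)}{p(1-q)},\qquad\tau=\log\frac{1-q}{1-p},\qquad\Phi(j)=\tau j(n-j)-\log\binom nj.$$
Then $|\tau|\le2d/n$, and $b\asymp1$ under either assumption. Up to a factor that depends only on $x$,
$$F_{|\eta|}(\eta,x)\propto b^{\operatorname{cut}_x(\eta)}e^{\Phi(|\eta|)},\qquad\Pi(\eta\mid x)\propto\varpi(|\eta|)\,b^{\operatorname{cut}_x(\eta)}e^{\Phi(|\eta|)}.\tag{4}$$

The Hellinger affinity $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ satisfies $e^{-2s/n}\le\rho\le e^{-s/(2n)}$. In proofs of limit statements we pass to subsequences without comment.

## Appendix B. Existence of suitable couplings

On triples $(\theta,i,x)$ with $|\theta|=j$ and $\theta_i=0$, define
$$\nu_j(\theta,i,x)=\kappa_j^{-1}\min\{F_j(\theta,x),F_{j+1}(\theta^i,x)\}.$$
There are $(n-j)\binom nj=(j+1)\binom n{j+1}$ pairs $(\theta,i)$, so $\nu_j$ is a probability measure. Under $\nu_j$, the pair $(\theta,x)$ has density $Y/\kappa_j$ with respect to $F_j$, where
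$$Y=\sum_{i:\theta_i=0}\Big(1\wedge\frac{F_{j+1}(\theta^i,x)}{F_j(\theta,x)}\Big).$$
Given $\theta$, the $i$-th term depends only on the edges at $i$, and $Y$ has mean $\kappa_j$. By lemma D.1, for $0<\varepsilon\le1$,
$$F_j(Y/\kappa_j-1)^2\le2/\kappa_j,\qquad F_j\big(|Y/\kappa_j-1|>\varepsilon\big)\le2e^{-\varepsilon^2\kappa_j/6}.\tag{5}$$
The same bounds hold for the density of $(\theta^i,x)$ with respect to $F_{j+1}$, which is a sum over the vertices with label one.

By lemma D.2,
$$\kappa_j\asymp\kappa\quad\text{whenever }|j-m|\le\kappa/4.\tag{6}$$

**Proof of proposition 2.5.** (i) By (5), the two marginals of $\nu_j$ are within total variation distance $(2\kappa_j)^{-1/2}$ of $F_j$ and $F_{j+1}$. Hence $F_j$ and $F_{j+1}$ can be coupled so that the graphs agree and the vectors differ in one coordinate, except with probability $\sqrt{2/\kappa_j}$.

If $|j-m|\le\kappa/4$, compose these couplings and use (6). Otherwise $|j-m|/\sqrt\kappa\ge1/2$, and there is nothing to prove. The argument applies to every $0\le j\le n$.

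(ii) By conditioning on the randomization, we may assume that $\hat\theta$ is a function of $x$. Let $\zeta(x)$ be one of its two vectors. If $|\theta-\zeta|\le t$, then one of $\theta,\theta^i$ disagrees with $\zeta$ at $i$ and is within distance $t+1$ of $\zeta$. Charge the triple $(\theta,i,x)$ to that vector $\theta'$.

Each pair $(\theta',x)$ is charged at most $t+1$ times, each time with mass at most $F_{|\theta'|}(\theta',x)/\kappa$. Therefore $\nu_m(|\theta-\zeta|\le t)\le2(t+1)/\kappa$. Add the same bound for $1-\zeta$, and the total variation distance to $F_m$. ∎

**Lemma B.1.** *(a) $\sum_x\bar P_j(x)\wedge\bar P_{j+1}(x)\ge\kappa_j/(2\kappa_j+4)$.*

*(b) If $l=|j-m|\le\kappa/4$ and $0<\varepsilon\le1/2$, then for every event $E$,*
$$\bar P_m(E)\le e^{3\varepsilon l}\big(\bar P_j(E)+Cl\kappa^{-1/2}e^{-c\varepsilon^2\kappa}\big).$$
*The same holds with $\bar P_m$ and $\bar P_j$ interchanged.*

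**Proof.** Let $\bar\nu_k$ be the law of $x$ under $\nu_k$. By (5) and Jensen's inequality, both $\sum\bar\nu_j^2/\bar P_j$ and $\sum\bar\nu_j^2/\bar P_{j+1}$ are at most $1+2/\kappa_j$. The Cauchy–Schwarz inequality gives $1\le(2+4/\kappa_j)\sum\bar P_j\wedge\bar P_{j+1}$, which is (a).

For (b), put $\chi_k=2\kappa_k^{-1/2}e^{-\varepsilon^2\kappa_k/12}$. By (5) and the Cauchy–Schwarz inequality,
$$(1-\varepsilon)\bar P_k(E)-\chi_k\le\bar\nu_k(E)\le(1+\varepsilon)\bar P_{k+1}(E)+\chi_k.$$
So $\bar P_k(E)\le e^{3\varepsilon}\bar P_{k+1}(E)+4\chi_k$, and likewise in the other direction. Iterate and use (6). ∎

## Appendix C. Proofs

In C.1–C.5 the prior is regular and assumption 2.3 holds. The constants $c,C$ do not depend on $C_0$, which is chosen last. Since $d\ge s\ge C_0\log2$, we may take $d$ as large as we need.

Put $R=m/d^2$. Lemma D.2 gives
$$\kappa\le ne^{-s/4}\le R/d^2.\tag{7}$$
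Let $\mathcal N$ be the event that the posterior draw satisfies $|\theta-\eta|\le R$.

### C.1 Assignments far from the truth

This step is the Hellinger bound of van Waaij and Kleijn (2021). If $|\theta-\eta|=l\le n/2$, then $\binom n{|\theta|}/\binom n{|\eta|}\le\binom nl$. For $l>R$ we have $n/l\le(dn/m)^2$, so
$$\sum_{\eta:|\theta-\eta|=l}\sqrt{\frac{\pi(\eta)}{\pi(\theta)}}\le(2A)^{l/2}\binom nl^{3/2}\le e^{Csl/C_0}.\tag{8}$$
Since $\Pi(\eta\mid x)\le\sqrt{\pi(\eta)L_\eta(x)/(\pi(\theta)L_\theta(x))}$ and $\rho^{l(n-l)}\le e^{-sl/4}$, it follows that for every $\theta$,
$$P_\theta\Pi\big(\delta(\theta,\eta)\ge l\,\big|\,X\big)\le Ce^{-sl/8}\qquad\text{for integers }l>R.\tag{9}$$

Either $dn/m\ge n^{1/4}$ or $R\ge\sqrt n$. In both cases
$$s(R\vee1)\ge\tfrac14C_0\log n.\tag{10}$$
In particular $\mathcal N$ fails with probability at most $Cn^{-2}$.

### C.2 Clusters of misclassified vertices

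The *clusters* of $(\theta,x,\eta)$ are the connected components of the subgraph of $x$ induced on $\{i:\theta_i\ne\eta_i\}$. The *weight* of a set of vertices is
$$\Omega(S)=\sum_{i\in S}\big(1+\deg_x(i)/d\big).$$

**Lemma C.1.** *Let $\big||\theta|-m\big|\le2R$, $X\sim P_\theta$ and $\eta\sim\Pi(\cdot\mid X)$. Then $E[1_{\mathcal N}|\theta-\eta|]\le C\kappa$, and for $|\lambda|\le1$,*
$$E\Big[1_{\mathcal N}\prod_{\text{clusters }S}\cosh(\lambda\Omega(S))\Big]\le e^{C\kappa\lambda^2}.$$

**Proof.** Assume $R\ge1$, since otherwise there are no clusters on $\mathcal N$. The increments
$$\varphi_j=\Phi(j+1)-\Phi(j)=\tau(n-2j-1)+\log\frac{j+1}{n-j}$$
satisfy
$$|\varphi_{j+1}-\varphi_j|\le Cd/m\qquad\text{for }|j-m|\le4R.\tag{11}$$
In particular $\varphi_j=\varphi_m+O(1)$ in this range.

*Step 1: the probability of given clusters.* Fix disjoint nonempty sets $S_1,\dots,S_k$ whose union $S$ has at most $R$ elements. Let $e(S)$ be the number of edges inside $S$. For $i\in S$, let $y_i$ be the number of neighbours of $i$ outside $S$ in the true class of $i$, minus the number in the other class. Put
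$$\ell_i=e^{(1-2\theta_i)\varphi_m}b^{y_i},\qquad T=\{i\in S:\ell_i<1\}.$$

Suppose that $\mathcal N$ holds and all $S_a$ are clusters. Then $\eta$ agrees with $\theta$ at every neighbour of $S$ outside $S$. Therefore $\operatorname{cut}_x(\eta)-\operatorname{cut}_x(\eta^T)$ differs from $\sum_{i\in T}y_i$ by at most $e(S)$. By (4),
$$\Pi(\eta\mid x)\le C^{|S|+e(S)}\,\Pi(\eta^T\mid x)\prod_{i\in S}(1\wedge\ell_i).$$
The set $T$ does not depend on $\eta$, so $\eta\mapsto\eta^T$ is injective. Summing over $\eta$ gives
$$P(\mathcal N,\text{ all }S_a\text{ are clusters}\mid X)\le\prod_a\Big[1\{S_a\text{ connected}\}\,C^{|S_a|+e(S_a)}\prod_{i\in S_a}(1\wedge\ell_i)\Big].\tag{12}$$
Here we used that no edge joins two different clusters.

*Step 2: one vertex.* Let $Q_0$ and $Q_1$ be the laws of the edges from $i$ to $S^c$ when $i$ has label $0$ and $1$. The class sizes in $S^c$ differ from $n-m-1$ and $m$ by $O(R)$, and $|\tau|R=O(1)$. Hence
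$$\ell_i\asymp\frac{(m+1)Q_1}{(n-m)Q_0}\ \text{ if }\theta_i=0,\qquad\ell_i\asymp\frac{(n-m)Q_0}{(m+1)Q_1}\ \text{ if }\theta_i=1.$$
Put $\mu_i=\kappa/n$ in the first case and $\mu_i=\kappa/m$ in the second. Then $\sum_{i=1}^n\mu_i\le3\kappa$, and lemma D.2(b) gives $E(1\wedge\ell_i)\le C\mu_i$.

Let $\deg_i'$ be the number of neighbours of $i$ outside $S$. Since $Ee^{2\deg_i'}\le e^{7d}$, we have $E[e^{\deg_i'};\deg_i'>13d]\le e^{-6d}$. By lemma D.2(a) and $n/m\le e^d$, we also have $\mu_i\ge e^{-6d}$. Thus
$$E\big[(1\wedge\ell_i)e^{\deg_i'/d}\big]\le C\mu_i.\tag{13}$$

*Step 3: summation.* For $|S_a|=t\le R\le n/d$, a union bound over spanning trees gives
$$E\big[C^{e(S_a)};S_a\text{ connected}\big]\le t^{t-2}(Cd/n)^{t-1}(1+Cd/n)^{t^2}\le(C')^tt^{t-2}(d/n)^{t-1}.$$
The edge sets inside the different $S_a$, and the edge sets from the different $i\in S$ to $S^c$, are all independent. So (12) and (13) give
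$$E\Big[1\{\mathcal N,\text{ all }S_a\text{ are clusters}\}\prod_ae^{\Omega(S_a)}\Big]\le\prod_az(S_a),$$
where $z(S)=C^tt^{t-2}(d/n)^{t-1}\prod_{i\in S}\mu_i$ for $|S|=t$. By (7), $\kappa d/n\le d^{-3}$, and hence
$$\sum_Sz(S)\le\sum_{t\ge1}C^t\frac{t^{t-2}}{t!}(d/n)^{t-1}(3\kappa)^t\le C\kappa.$$

Taking $k=1$ proves the first assertion. For the second, use $\cosh(\lambda y)\le1+\lambda^2e^y$ and expand the product over the clusters. The expectation is at most $\sum_k(C\kappa\lambda^2)^k/k!$. ∎

### C.3 Exchanging clusters

Let $\mathbb P$ be the law of $(\theta,X,\eta)$ when $j$ is uniform on the integers with $|j-m|\le\sqrt\kappa$, $(\theta,X)\sim F_j$ and $\eta\sim\Pi(\cdot\mid X)$. Write $\nabla f=f(\theta,X)-f(\eta,X)$.

**Lemma C.2.** *Let $f$ satisfy $|f(\zeta^S,x)-f(\zeta,x)|\le\Omega(S)$ for all vectors $\zeta$, sets $S$ and graphs $x$. Then for $t>0$,*
$$\mathbb P(\mathcal N,\ |\nabla f|\ge t)\le Ce^{-ct^2/(\kappa+t)}.$$

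**Proof.** Assume again that $R\ge1$. Put $v=\sqrt{1+\kappa}$ and
$$w(j)=e^{-|j-m|/(8v)}\,1\{|j-m|\le2R\}.$$
Define $\mathbb Q$ like $\mathbb P$, but with $j$ drawn proportionally to $w$, and restrict it to $\mathcal N$. Since $\sum_jw(j)\le Cv$, we have $\mathbb P\le C\mathbb Q$ on $\mathcal N$.

To *exchange* a cluster $S$ is to replace $(\theta,\eta)$ by $(\theta^S,\eta^S)$. This preserves the clusters and $|\theta|+|\eta|$. It also preserves $\operatorname{cut}_x(\theta)+\operatorname{cut}_x(\eta)$. Indeed, edges inside $S$ are unaffected, and an edge leaving $S$ is cut by exactly one of the two vectors, both before and after the exchange.

The exchanges partition $\mathcal N$ into orbits. Write $\langle\cdot\rangle$ for the uniform average over an orbit. Let $\tilde{\mathbb Q}$ be obtained from $\mathbb Q$ by spreading the mass of each orbit uniformly over it.

*Step 1: concentration under $\tilde{\mathbb Q}$.* On an orbit, $\nabla f$ is a function of independent signs, one for each cluster. It has mean zero, because exchanging all clusters interchanges $\theta$ and $\eta$. Changing the sign of $S$ changes $\nabla f$ by at most $2\Omega(S)$. Revealing the signs one at a time gives
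$$\langle e^{\lambda\nabla f}\rangle\le\prod_S\cosh(\lambda\Omega(S)).$$
By lemma C.1, $\tilde{\mathbb Q}e^{\lambda\nabla f}\le e^{C\kappa\lambda^2}$ for $|\lambda|\le1$. Consequently
$$\tilde{\mathbb Q}(|\nabla f|\ge t)\le2e^{-ct^2/(\kappa+t)}.\tag{14}$$

*Step 2: comparison on an orbit.* Consider an orbit that meets the support of $\mathbb P$. All its elements have $\big||\theta|-m\big|\le\sqrt\kappa+R\le2R$. By (4), the mass that $\mathbb Q$ gives to them is proportional to
$$w(|\theta|)\,\varpi(|\eta|)\,e^{\Phi(|\theta|)+\Phi(|\eta|)}.$$
Put $u=|\theta|-|\eta|$. Since $|\theta|+|\eta|$ is fixed, (11) shows that $\Phi(|\theta|)+\Phi(|\eta|)$ is constant up to an error of at most $Cdu^2/m$. Likewise $\log w(|\theta|)$ is constant up to $|u|/(16v)$, and $\log\varpi(|\eta|)$ is constant up to $C$. So the logarithm of the mass is constant up to $C+H$, where
$$H=|u|/(16v)+Cdu^2/m.$$
For any event $E$, the conditional $\mathbb Q$-probability of $E$ given the orbit is therefore at most
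$$C\,\frac{\langle1_Ee^H\rangle}{\langle e^{-H}\rangle}\le C\langle1_Ee^H\rangle\langle e^H\rangle\le C\langle1_E\rangle^{1/2}\langle e^{4H}\rangle^{1/2}.$$
Summing over orbits with the Cauchy–Schwarz inequality, we obtain
$$\mathbb P(E\cap\mathcal N)\le C\,\tilde{\mathbb Q}(E)^{1/2}\big(\tilde{\mathbb Q}e^{4H}\big)^{1/2}.\tag{15}$$

*Step 3: the last factor is bounded.* Step 1 applies to $f(\zeta,x)=|\zeta|$, for which $\nabla f=u$. It gives $\tilde{\mathbb Q}e^{|u|/(2v)}\le C$. Since $|u|\le R$ and $\kappa\le R$, it also gives $\tilde{\mathbb Q}(|u|\ge t)\le2e^{-ct^2/R}$. As $d/m=1/(dR)$ and $d$ is large, $\tilde{\mathbb Q}e^{8Cdu^2/m}$ is bounded. By the Cauchy–Schwarz inequality, so is $\tilde{\mathbb Q}e^{4H}$. Now combine (14) and (15). ∎

### C.4 Proof of theorem 4.1 and corollaries 4.2 and 5.1

Inequality (3) follows from lemma C.1, (9) and (10).

To prove (2) we pass from $\mathbb P$ to the fixed size $m$. Suppose that numbers $h_j\ge0$, $|j-m|\le\sqrt\kappa$, have average $\beta\le1$. Then some $j$ with $|j-m|\le\sqrt{\beta\kappa}$ satisfies
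$$h_j\le\beta\,\frac{2\sqrt\kappa+1}{2\lfloor\sqrt{\beta\kappa}\rfloor+1}\le3\sqrt\beta.$$
For this $j$, the coupling of $F_m$ and $F_j$ fails with probability at most $C\sqrt\beta$. In particular,
$$\bar P_m(E)\le C\sqrt{\mathbb P(X\in E)}\qquad\text{for every set of graphs }E.\tag{16}$$

Let $f$ be Lipschitz and put $\beta=\mathbb P(|\nabla f|\ge t/2)$. By lemma C.2 and (9), $\beta\le Ce^{-ct^2/(\kappa+t)}$. We may assume $t\ge\sqrt\kappa$ and $\beta\le1/4$, since otherwise (2) is trivial for large $C$.

Choose $j$ as above, with $h_j$ the probability of $|\nabla f|\ge t/2$ under size $j$. When the coupling succeeds, use the same posterior draw for both sizes. The two values of $f$ at the true assignments then differ by at most $\sqrt{\beta\kappa}\le t/2$. So the left-hand side of (2) is at most $C\sqrt\beta$, which proves the theorem.

For corollary 4.2, use (3) if $\kappa\to0$, and (2) if $\kappa$ is bounded away from zero.

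For corollary 5.1, take $f(\eta,x)=\delta(\eta,D(x))$. It is invariant and Lipschitz, and it vanishes on $D(x)$. Hence
$$(1-\gamma)P_\theta(\theta\notin D^r(X))\le P_\theta\Pi\big(|\nabla f|\ge r+1\,\big|\,X\big),\tag{17}$$
and (2) applies. ∎

### C.5 Proof of theorem 4.3

For an assignment $\eta$, let $N_1,N_2$ be the numbers of pairs within and between classes, and $e_1,e_2$ the corresponding numbers of edges. Put $(p_1,p_2)=(p,q)$, the true values. Integrating out the edge probabilities gives $\Pi^*(\eta\mid x)\propto U(\eta,x)\Pi(\eta\mid x)$, with
$$U=\frac{n^3}d\prod_{a=1,2}\frac1{(N_a+1)\operatorname{Bin}(e_a;N_a,p_a)}.$$

Let $z_a^2=(e_a-N_ap_a)^2/(N_ap_a(1-p_a))$. By Stirling's formula, and because the Kullback–Leibler divergence is at most the $\chi^2$-divergence,
$$c(1+e_a)^{-1/2}e^{-z_a^2}\le\operatorname{Bin}(e_a;N_a,p_a)\le C(1+N_ap_a)^{-1/2}.$$
It follows that
$$U\ge c\ \text{ for all }\eta,\qquad U\le Ce^{2z_1^2+2z_2^2}\ \text{ if }m(\eta)\ge m/2.\tag{18}$$

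We claim that for every sequence $M\to\infty$,
$$V_M:=\sum_\eta U\,1\{U>M\}\,\Pi(\eta\mid X)\to0\quad\text{in }P_\theta\text{-probability}.\tag{19}$$
This implies the theorem. It shows that $Z=C\sum_\eta U\,\Pi(\eta\mid X)$ is bounded in probability. Since $U\ge c$, we have $\Pi(B\mid X)\le Z\,\Pi^*(B\mid X)$ and $\Pi^*(B\mid X)\le C(M\,\Pi(B\mid X)+V_M)$. Let $M\to\infty$ slowly in the last bound.

By (16), it suffices to prove (19) under $\mathbb P$. We split the sum according to the distance from $\theta$.

*Assignments with $\delta(\theta,\eta)\le R$.* With probability tending to one, every set of at most $R$ vertices has weight at most $13R$. To see this, let $t=\lfloor R\rfloor\ge1$. A given set of $t$ vertices meets more than $6td$ edges with probability at most $2^{-6td}$. There are at most $e^{td}$ such sets, and $td\ge d\vee(m/2d)\to\infty$.

Lemma C.2 applies to $u=|\theta|-|\eta|$ and to $u'=(\operatorname{cut}_X(\theta)-\operatorname{cut}_X(\eta))/d$. On $\mathcal N$ and the event just described, both are at most $13R$ in absolute value, so their tails are bounded by $Ce^{-ct^2/R}$. Also
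$$z_a(\eta)^2\le Cz_a(\theta)^2+C(d/n)(u^2+u'^2).$$
Here $d/n\le1/(dR)$, and $z_a(\theta)$ is bounded in probability. By (18), the sum of $U^2\,\Pi(\eta\mid X)$ over these assignments is bounded in probability. Their contribution to $V_M$ is therefore $O_{\mathbb P}(1/M)$.

*Assignments with $l=\delta(\theta,\eta)>R$.* Classify each pair of vertices as within (1) or between (2), first under $\theta$ and then under $\eta$, and let $n_{ab}$ be the resulting counts. For any $p',q'$, the Hellinger affinity between $P_\theta$ and the model with parameters $(\eta,p',q')$ is at most
$$\exp\Big(-\frac s{4n}\big[(n_{11}\wedge n_{21})+(n_{12}\wedge n_{22})\big]\Big).$$
The expression in square brackets equals one of $l(n-l)$, $\binom n2-l(n-l)$, $N_1(\theta)$ and $N_2(\theta)$. Each is at least $cln$, so the affinity is at most $e^{-csl}$.

The integrated likelihood of $\eta$ is at most its maximized likelihood, and the maximizer $(p',q')$ takes at most $n^4$ values. Also $\Pi(\eta\mid x)\le\pi(\eta)L_\eta(x)/(\pi(\theta)L_\theta(x))$. Therefore
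$$P_\theta\sqrt{U\,\Pi(\eta\mid X)}\le n^6\sqrt{\pi(\eta)/\pi(\theta)}\;e^{-csl}.$$
By (8) and (10), the sum over these assignments tends to zero when $C_0$ is large. Since the square root is subadditive, (19) follows. ∎

### C.6 Counting the members of unequal communities

The next lemma replaces theorem 4.1 under assumption 2.4. If $s$ exceeds a suitable multiple of $\log n$, then assumption 2.4 implies assumption 2.3, so only $s=O(\log n)$ has to be considered. The construction refines a preliminary classification on held-out vertices, as in Chin, Rao and Vu (2015) and Gao et al. (2017).

**Lemma C.3.** *Let assumption 2.4 hold with $s=O(\log n)$. For fixed $M\ge C$ and large $n$, there is a set of graphs $E$ with $\bar P_m(E^c)\le C/M^2$ and*
$$\bar P_j(E)\le\frac{C\kappa}{(j-m)^2}\,1\{|j-m|\le m/2\}+e^{-\sqrt n}$$
*whenever $j\le n/2$ and $|j-m|\ge8M\sqrt\kappa$. There is also an estimator that makes at most $C\kappa$ errors on average under $F_m$ and $F_{m+1}$.*

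**Proof.** Let $s_0$ be a large constant and $s'=s\vee s_0$. Note that $\sqrt{sd}\le n|p-q|\le2\sqrt{sd}$.

Let $G_0$ be the total number of edges multiplied by $A/(n|p-q|)$. The expected number of edges under $\bar P_j$ is $p\binom n2-(p-q)j(n-j)$. So for all $j\le n/2$,
$$|\bar P_jG_0-\bar P_mG_0|\ge|j-m|,\qquad\operatorname{Var}_jG_0\le Cn/s.$$
By Bernstein's inequality, $G_0$ is within $n/(2s')$ of its mean except with probability $2e^{-cn/s'}$.

It suffices to find a statistic $G$ such that
$$\operatorname{Var}_jG\le C\kappa,\qquad|\bar P_jG-\bar P_mG|\ge\tfrac12|j-m|-C\sqrt\kappa\qquad\text{for }|j-m|\le n/s'.\tag{20}$$
Indeed, by Chebyshev's inequality we can then take
$$E=\{|G-\bar P_mG|\le M\sqrt\kappa\}\cap\{|G_0-\bar P_mG_0|\le n/(2s')\}.$$
If $s\le s_0$, then $\kappa\asymp n$. In that case $G=G_0$ will do, and the last assertion is trivial. So assume $s>s_0$, and work under $F_j$ with $|j-m|\le n/s$.

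*Step 1: the statistic.* Divide the vertices into $\lceil s\rceil$ blocks $B_t$ of size at most $2n/s$. For $l\notin B_t$, set $\zeta_l^t=0$ if
$$(p-q)\sum_{l'\notin B_t,\ l'\ne l}\Big(X_{ll'}-\frac{p+q}2\Big)>0,$$
and $\zeta_l^t=1$ otherwise. Since the classes are unequal, Bernstein's inequality shows that $\zeta_l^t\ne\theta_l$ with probability at most $e^{-cs}$.

By lemma D.1, each $\zeta^t$ has at most $n/s^2$ errors, except with probability $e^{-cn/s^2}$. The statistics below are bounded by $Cn$, and $\kappa\ge n^{-O(1)}$. So this exception contributes negligibly to their first two moments, and we omit it from the notation.

Let $\xi_{il}=X_{il}\log b+\tau$ be the log-likelihood ratio of one edge. It is bounded, and $|E\xi_{il}|+E\xi_{il}^2\le Cs/n$ under either edge probability. With $g(y)=e^y/(1+e^y)$, put
$$g_i=g\Big(\sum_{l\notin B_t}(1-2\zeta_l^t)\xi_{il}\Big)\quad(i\in B_t),\qquad G=\sum_ig_i.$$

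Let $\mathcal F_t$ be generated by $\theta$ and the edges that do not meet $B_t$. Let $W_t$ be the $2\times2$ table that counts the pairs $(\theta_l,\zeta_l^t)$, $l\notin B_t$. Given $\mathcal F_t$, the $g_i$ with $i\in B_t$ are independent, and $E(|g_i-\theta_i|\mid\mathcal F_t)=\alpha_{\theta_i}(W_t)$ for certain functions $\alpha_0,\alpha_1$.

We have $|g'|,|g''|\le g\wedge(1-g)$. By Taylor's formula, adding one vertex to a table multiplies $\alpha_0$ and $\alpha_1$ by $1+O(s/n)$. At the table with $n-m-1$ correct zeros and $m$ correct ones, both are at most $\kappa/m$. Hence, for tables $W,W'$ within $\ell_1$-distance $Cn/s$ of that table,
$$\alpha_a(W)\le C\kappa/n,\qquad|\alpha_a(W)-\alpha_a(W')|\le C\kappa s\,\|W-W'\|_1/n^2.\tag{21}$$
Rounding the $g_i$ gives the estimator in the last assertion.

*Step 2: fluctuations around the conditional means.* Let $g_i^\circ$ be $g_i$ with $\zeta^t$ replaced by $\theta$. Given $\theta$, it depends only on the edges at $i$. Lemma D.1, applied to $|g_i^\circ-\theta_i|$ in each class, gives $\operatorname{Var}(\sum_ig_i^\circ\mid\theta)\le C\kappa$.

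Write $g_i^\circ=g(Y_1+Y_2)$ and $g_i=g(Y_1-Y_2)$, where $Y_2$ is the contribution of the misclassified vertices. Given $\mathcal F_t$, the variables $Y_1$ and $Y_2$ are independent, and
$$(g_i-g_i^\circ)^2\le2\,|g(Y_1)-\theta_i|\,(\cosh2Y_2-1).$$
The sum $Y_2$ has at most $n/s^2$ terms, so $E(\cosh2Y_2\mid\mathcal F_t)\le e^{C/s}$. By (21), $E((g_i-g_i^\circ)^2\mid\mathcal F_t)\le C\kappa/(ns)$. The sum of $g_i-g_i^\circ$ over a block thus has conditional variance at most $C\kappa/s^2$.

Let $j_t$ be the number of ones in $B_t$. Since $E(g_i^\circ\mid\mathcal F_t)=E(g_i^\circ\mid\theta)$, the triangle inequality over the blocks gives
$$\|G-j-J\|_2\le C\sqrt\kappa,\qquad J=\sum_t\big[(|B_t|-j_t)\alpha_0(W_t)-j_t\alpha_1(W_t)\big].\tag{22}$$

*Step 3: the conditional means.* Given $\theta$, each entry of $W_t$ has variance at most $2n$, by lemma D.1. Its conditional mean is a function of $j-j_t$. Changing one label changes the classification probability of any other vertex by at most $C|p-q|/\sqrt d$, because the point masses of a degree are at most $C/\sqrt d$. So this function has Lipschitz constant at most $C\sqrt s$. Also $j_t$ is hypergeometric, with variance at most $n$.

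It follows that independent copies of $(j_t,W_t)$ under $F_j$ and $F_{j'}$ are within $L_2$-distance $C\sqrt s(\sqrt n+|j-j'|)$. By (21), the corresponding copies of $J$ satisfy
$$\|J-J'\|_2\le Cs^{3/2}\frac\kappa n\big(\sqrt n+|j-j'|\big)\le\sqrt\kappa+\tfrac12|j-j'|,$$
where we used $\kappa/n\le e^{-s/4}$ and $s>s_0$. Take $j'=j$ and $j'=m$, and combine with (22), to obtain (20). ∎

### C.7 Proof of theorem 5.2 and corollary 5.3

Write $I_r=\{\eta:|m(\eta)-m|\le r\}$.

**Part (i).** If $\gamma$ is bounded away from zero, then assumption 2.3 holds and $(r+1)/\sqrt\kappa\to\infty$. The result follows from (17) and corollary 4.2.

Now let $\gamma\to0$. Replace $r$ by $r\wedge\lfloor\sqrt{\gamma\kappa}\rfloor$, which can only reduce the coverage. Then $r/\sqrt\kappa\to0$, $\gamma(1+\sqrt\kappa)/(r+1)\to0$, and eventually $r\le m/2$.

Let $E$ be any set of graphs. For $m-r\le j\le m$, proposition 2.5(i) gives
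$$F_m(\theta\notin D^r(X),X\in E)\le F_j(\theta\notin D(X),X\in E)+Cr/\sqrt\kappa.$$
By Bayes's rule, $\sum_j\pi_n(j)F_j(\theta\notin D(X),X\in E)\le\gamma P^\Pi(E)$. Each of our $r+1$ values of $j$ has $\pi_n(j)\ge\pi_n(m)/A$. Averaging over them gives
$$P_\theta(\theta\notin D^r(X))\le\bar P_m(E^c)+\frac{Cr}{\sqrt\kappa}+\frac{A\gamma\,P^\Pi(E)}{(r+1)\pi_n(m)}.\tag{23}$$
It remains to find, for every $\varepsilon>0$, sets $E$ with
$$\limsup\bar P_m(E^c)\le\varepsilon,\qquad P^\Pi(E)=O\big((1+\sqrt\kappa)\pi_n(m)\big).$$

Under assumption 2.3, take $E=\{x:\Pi(I_{M(1+\sqrt\kappa)}\mid x)\ge1/2\}$ with $M$ large. The first property follows from (2) with $f(\eta,x)=m(\eta)$. The second follows from $P^\Pi(E)\le2\Pi(I_{M(1+\sqrt\kappa)})$, regularity and $\kappa\le m+1$.

In the remaining case, take $E$ from lemma C.3. Sum its bound against $\pi_n$, using regularity and $\pi_n(m)\ge n^{-C}$.

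**Part (ii).** Put $r_*=\lfloor\sqrt{\kappa/\Lambda}\rfloor$. Then $r_*/\sqrt\kappa\to0$ and $\gamma r_*/(r+1)\to\infty$, and eventually $r\le r_*\le m/2$. Let $P_*$ be the predictive distribution for the prior conditioned on $I_{r_*}$. Then
$$P_*\Pi(I_r\mid X)\le P_*\frac{\Pi(I_r\mid X)}{\Pi(I_{r_*}\mid X)}=\frac{\Pi(I_r)}{\Pi(I_{r_*})}\le\frac{C(r+1)}{r_*}.$$
By proposition 2.5(i), $P_*$ is within total variation distance $Cr_*/\sqrt\kappa$ of $\bar P_m$. By Markov's inequality, $P_\theta(\Pi(I_r\mid X)>\gamma)\to0$.

Define $D(x)=\Theta_n\setminus I_r$ if $\Pi(I_r\mid x)\le\gamma$, and $D(x)=\Theta_n$ otherwise. This is an equivariant credible set of level $1-\gamma$. In the first case $\theta\notin D^r(x)$.

**Corollary 5.3.** For (i) with $\gamma$ bounded away from zero, use (17) and corollary 4.2 for $\Pi^*$.

If $\gamma\to0$, note that (23) uses the credible level only for $x\in E$. Intersect $E$ with $\{Z\le M\}$. On this event, a credible set of level $1-\gamma$ for $\Pi^*$ has level $1-M\gamma$ for $\Pi$.

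For (ii), we have $r+1=o(\sqrt\kappa)$, so the argument above shows that $\Pi(I_r\mid X)\to0$ in probability. By theorem 4.3 the same holds for $\Pi^*$, and we define $D$ as before. ∎

### C.8 Proof of proposition 5.4

Put $h=1/A$ and $l=\lfloor a\kappa\rfloor$, with $a>0$ small. Then $\binom nj/\binom n{j+1}\le e^{-h}$ for all $j<m+2l$. Let
$$E=\{x:\bar P_{m+2l}(x)\le e^{-hl/2}\bar P_m(x)\}.$$
Clearly $\bar P_{m+2l}(E)\le e^{-hl/2}$. Lemma B.1(b), with $\varepsilon=h/24$ and $2l$ steps, gives $\bar P_m(E)\le Ce^{-c\kappa}$ if $a$ is small enough.

For the uniform prior, the posterior mass of a size $j<n/2$ is proportional to $\binom nj\bar P_j(x)$. Comparing with the size $m+2l$, we find for $x\notin E$,
$$\Pi(m(\eta)\le m+l\mid x)\le e^{hl/2}\sum_{j\le m+l}e^{-h(m+2l-j)}\,\frac{\bar P_j(x)}{\bar P_m(x)}.$$
The $\bar P_m$-expectation of the right-hand side is at most $Ce^{-hl/2}$. ∎

### C.9 Proof of theorem 6.1 and corollary 6.2

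**Part (i).** The statistic $O_n$ is invariant and equals $\bar P_{m_1}(X)/\bar P_{m_0}(X)$ up to a factor bounded away from zero and infinity. So it suffices to find some consistent test between $\bar P_{m_0}$ and $\bar P_{m_1}$. Under assumption 2.4 with $s=O(\log n)$, lemma C.3 provides one, with $M\to\infty$ slowly.

Under assumption 2.3, we first show that also $\Delta/\sqrt{\kappa_{m_1}}\to\infty$. If $\Delta\le m_1/d^2$, then $\kappa_{m_1}\asymp\kappa_{m_0}$ by lemma D.2(c). Otherwise (7) gives $\Delta^2/\kappa_{m_1}\ge m_1\vee d^2$, which diverges because $d\ge\log(n/m_1)$.

Now draw $\eta$ from the posterior for the prior of example 3.2, and choose the size nearest to $m(\eta)$. By corollary 4.2 this test is consistent.

**Part (ii).** The first assertion follows from proposition 2.5(i). For the second, apply lemma B.1(b) with $\varepsilon=M/\sqrt\kappa$. If $\Delta\le M'\sqrt\kappa$ and $\bar P_{m_1}(E_n)\to0$, then
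$$\limsup\bar P_{m_0}(E_n)\le CM'e^{3MM'-cM^2}.$$
Let $M\to\infty$. The other direction is the same.

**Corollary 6.2.** Clearly (c) implies (b), and (b) implies (a) by lemma B.1(a). Suppose that (a) holds.

Under assumption 2.3, the argument in part (i) gives $\kappa_{m+1}\to0$. By (3), a posterior draw then recovers $\theta$ exactly under both sizes.

In the remaining case, use the estimator of lemma C.3, after a uniformly random renumbering of the vertices. ∎

## Appendix D. Auxiliary results

The first lemma is a known consequence of Finner's inequality; compare Gavinsky et al. (2015).

**Lemma D.1.** *Let the edges be independent, and let $g_i\in[0,1]$ depend only on the edges at vertex $i$. Put $Y=\sum_ig_i$ and $\mu=EY$. Then $\operatorname{Var}Y\le2\mu$, and*
$$P(|Y-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/6}\quad(0<\varepsilon\le1),\qquad P(Y\ge t)\le e^{-t/12}\quad(t\ge2\mu).$$

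**Proof.** Finner (1992) shows that $E\prod_if_i\le\prod_i(Ef_i^2)^{1/2}$ for nonnegative functions $f_i$ of independent variables, if each variable enters at most two of the functions. Hence for all real $\lambda$,
$$Ee^{\lambda Y}\le\prod_i\big(1+(e^{2\lambda}-1)Eg_i\big)^{1/2}\le\exp\big(\tfrac\mu2(e^{2\lambda}-1)\big).$$
Expansion at $\lambda=0$ gives the variance bound. The tail bounds are the Chernoff bounds for twice a Poisson variable with mean $\mu/2$. ∎

For the second lemma, let $Q_a$ be the law of the edges from a vertex with label $a$ to $n_0$ vertices with label $0$ and $n_1$ vertices with label $1$. Put
$$K(n_0,n_1)=\sum\min\{(n-m)Q_0,(m+1)Q_1\},$$
so that $\kappa=K(n-m-1,m)$.

**Lemma D.2.** *Let $m\le n/2$.*

*(a) $\frac12me^{-4s}\le\kappa\le(m+1)\wedge ne^{-s/4}$.*

*(b) If $|n_0-(n-m-1)|+|n_1-m|\le t$, then $K(n_0,n_1)$ and $\kappa$ differ by at most a factor $2e^{4st/n}$.*

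*(c) If $|j-m|\le m/2$, then $\kappa_j$ and $\kappa$ differ by at most a factor $4e^{8s|j-m|/n}$. In particular, (6) holds.*

**Proof.** Deleting $t$ of the $n_0+n_1$ vertices cannot decrease $K$. Let $Q_0',Q_1'$ be the two laws of the deleted edges. Since $\min(xy,x'y')\ge\min(x,x')\min(y,y')$, the deletion increases $K$ by at most the factor
$$\Big(\sum Q_0'\wedge Q_1'\Big)^{-1}\le2\rho^{-2t}\le2e^{4st/n},$$
where the first step is Le Cam's inequality. Reducing both configurations to a common one proves (b). Deleting all vertices proves the lower bound in (a).

The upper bounds in (a) follow from $\min(x,y)\le y$ and from $\min(x,y)\le\sqrt{xy}$, together with $\rho^{n-1}\le e^{-s/4}$.

For (c), apply (b) with $t=2|j-m|$. Replacing the weights $n-m$ and $m+1$ by $n-j$ and $j+1$ costs at most a factor two. Finally, if $1\le|j-m|\le\kappa/4$, then (a) gives $|j-m|\le m/2$ and $s|j-m|/n\le1$, which proves (6). ∎
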